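# When One More Asset Helps in Modern Portfolio Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hellum, Jensen, Kelly, and Malamud (2026) document that Markowitz portfolios improve with the number of assets ($n$) once it exceeds the number of observations ($T$). In that region their theorem gives only an expansion for large $n/T$. We prove the improvement itself. Suppose that, given common shocks with arbitrary factor structure and dynamics, assets are i.i.d. centered Gaussian draws multiplied by independent scales, and that the log scale has an increasing hazard rate. Then, for every $T$ and every $n\ge T$, one more asset improves the ridgeless Markowitz return in the sense of second-order stochastic dominance. The hazard condition is necessary for the underlying tail comparison to hold for all powers of the scales. For possibly non-Gaussian returns with any bounded covariance matrix, we show that the asymptotic Sharpe ratio, with moments averaged over random sub-universes, increases once $n/T$ exceeds an explicit threshold.

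## 1 Introduction

Markowitz (1952) tells an investor who knows the mean $\mu$ and covariance $\Sigma$ of returns to hold $\Sigma^{-1}\mu$. An investor with $T$ observations on $n$ assets must use estimates instead, such as the ridge Markowitz portfolio and the ridge minimum variance portfolio (MVP),

$$\hat w^{\rm eff}(z)=(zI+\hat\Sigma)^{-1}\hat\mu,\qquad \hat w^{\rm mvp}(z)\propto(zI+\hat\Sigma)^{-1}\iota . \tag{1}$$

Without shrinkage, performance collapses as the complexity $c=n/T$ approaches one. Hellum, Jensen, Kelly, and Malamud (2026), henceforth HJKM, find in the data that it then recovers and keeps improving as randomly chosen assets are added, even with $T=12$.

Their Theorem 1 lets $n,T\to\infty$ and $z\to0$. It gives the Sharpe ratio and the MVP variance for $c<1$, and expansions for large $c$. It does not show that performance rises with $n$. It requires a bounded $\Sigma$, which excludes strong factors. It also requires a random sub-universe to have the spectrum of the whole market, which excludes almost all correlation (Section 2.5).

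We establish four results. First, in a conditionally Gaussian, centered cross-section whose log scale has an increasing hazard rate, every asset added beyond $n=T$ benefits every risk-averse holder of the ridgeless Markowitz portfolio. No limit is taken. The number, strength, tails, and dynamics of the factors are unrestricted.

Second, the hazard condition is exact in the following sense. If it fails, then our tail comparison fails for some power of the scales, at some $n$ and $T$.

Third, we return to the asymptotic, non-Gaussian setting of HJKM and remove their restriction on sub-universe spectra. With moments averaged over sub-universes, the Sharpe ratio increases and the MVP variance decreases beyond an explicit complexity. For assets with unit variances, $c\ge7\|\Sigma\|$ suffices, whatever the correlations and means.

Fourth, under HJKM's own assumption, the Sharpe ratio increases as soon as the implicit ridge penalty reaches $9/7$ of the top of the spectrum. No smaller constant works.

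The first result is the main one, and its difficulty comes from unequal scales. A new asset that is much more volatile than the others can make the portfolio worse. We show that estimation noise is stochastically increasing in the gaps between log scales, by proving an order property of Gaussian sample eigenvectors. Under the hazard condition, the gaps among the largest scales shrink as the sample of assets grows.

### 1.1 Literature Review

The asymptotic formulas behind HJKM's theorem are due to Didisheim et al. (2024). Lu et al. (2024) obtain an asymptotic double ascent for the pseudo-inverse portfolio. Chang et al. (2026) derive the limiting variance of the ridgeless MVP with a fixed number of factors, and leave the mean-variance problem open. These limit results do not compare $n$ with $n+1$ assets.

In regression, monotonicity in model size has been derived for asymptotic risk formulas under optimal shrinkage (Kelly et al., 2024; Simon et al., 2024). Without shrinkage it can fail (Chen et al., 2021; Moisescu-Pareja and Dohmatob, 2026). Gaussian features of equal scale are well understood (Breiman and Freedman, 1983; Belkin et al., 2020; Jacot et al., 2020; Bach, 2024), and we claim no novelty for that case.

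The closest work in aim is Spiess et al. (2023). They show that an interpolator is an average of its leave-one-feature-out versions. They deduce that more features help under a high-level permutation condition, and they ask for primitive sufficient conditions. Theorem 1 provides one.

We borrow several ideas. The regression form of the Markowitz portfolio is from Britten-Jones (1999), and its cross-sectional reading parallels Shen et al. (2023). Meng and Xie (2014) explain why heteroskedastic least squares can deteriorate with more data. The link between hazard rates and spacings goes back to Barlow and Proschan (1966). Lemma 2 uses the eigenvector moment flow of Bourgade and Yau (2017). Positivity arguments of the kind we apply to that flow are familiar for eigenvalues (Anderson et al., 2010, Section 4.3; see also arXiv:2612.44485).

## 2 Exact Facts in Modern Portfolio Theory

### 2.1 Portfolios and Methods

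Let $R$ be the $T\times n$ matrix of training returns, let $\mathbf 1\in\mathbb R^T$ be the vector of ones, and put $\hat\Sigma=R'R/T-\hat\mu\hat\mu'$. By the Sherman–Morrison formula, $\hat w^{\rm eff}(z)$ is a positive multiple of $(zI+R'R/T)^{-1}\hat\mu$, the normalization in HJKM's equation (20). Letting $z\downarrow0$ gives the ridgeless Markowitz portfolio and its out-of-sample return,

$$\hat w_n=R^+\mathbf 1,\qquad Y_n=\hat w_n'R_{T+1}. \tag{2}$$

Like HJKM's theorem, we study the limit $z\downarrow0$. When $\hat\Sigma$ is singular, this differs from substituting $\hat\Sigma^+$ in (1), as Chang et al. (2026) observe for the MVP.

We begin with a benchmark market of independent assets,

$$R_{i,t}=\sigma_i(\alpha_i+\varepsilon_{i,t}),\qquad \alpha_i\sim N(0,\tau^2),\quad \varepsilon_{i,t}\sim N(0,1).$$

The scales $\sigma_i>0$ are i.i.d., $\tau>0$, and all variables are independent. Let $SR_n$ be the Sharpe ratio of $Y_n$ conditional on the scales and the training returns, and put $\Theta=T\tau^4/(1+(T+1)\tau^2)$. Appendix A.1 proves the facts in the next two subsections.

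### 2.2 The Benchmark When $c\le1$

For any distribution of scales,

$$E[SR_n^2]=\Theta\,\frac{n(T+1-n)}{T},\qquad n\le T. \tag{3}$$

This is a consequence of classical Wishart theory (compare Kan and Smith, 2008). It is the finite-sample form of HJKM's parabola $c(1-c)$.

### 2.3 The Benchmark When $c>1$

If $\sigma_i^2$ takes values in an interval $[x,Cx]$, then

$$\frac{\Theta\,(n-T+1)}{C}\le E[SR_n^2]\le\Theta\,(n-T+1),\qquad n\ge T. \tag{4}$$

The complex portfolio therefore beats every classical one once $n>T-1+C(T+1)^2/(4T)$. With equal scales and $T=12$, fifteen assets are enough.

If $T\ge3$ and the scales satisfy the condition below, then $E[SR_n^2]$ is strictly increasing on $n\ge T$. No bound on the scales is needed for this.

### 2.4 The Role of Dispersion

A random variable $X$ has an *increasing hazard rate* (IHR) if $t\mapsto\Pr(X>t)$ is log-concave. Our condition is that $\log\sigma_i$ is IHR.

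The condition holds for constant scales and whenever $\log\sigma_i$ has a log-concave density. It thus covers lognormal, uniform, log-uniform, gamma, inverse gamma, and Pareto scales with any parameters. Replacing $\sigma_i$ by $\sigma_i^p$, $p>0$, preserves it, so it restricts the shape of the distribution and places no limit on its spread.

### 2.5 The Role of Correlation

If $S$ is a uniform sample of $n$ assets out of $N$, then

$$E\Big[\frac1n\operatorname{tr}\Sigma_S^2\Big]=\frac1N\sum_i\Sigma_{ii}^2+\frac{n-1}{N-1}\cdot\frac1N\sum_{i\ne j}\Sigma_{ij}^2 .$$

HJKM require $\Sigma_S$ and $\Sigma$ to share a bounded limiting spectrum when $n/N\to q<1$. This forces $N^{-1}\sum_{i\ne j}\Sigma_{ij}^2\to0$. Neither Theorem 1 nor Theorem 2(i) needs such a restriction.

## 3 Theory

**Assumption 1** *Returns are $R_{i,t}=\sigma_ig_{i,t}$ for $t=1,\dots,T+1$. Conditional on a $\sigma$-field $\mathcal F$ of common shocks, the vectors $g_i\in\mathbb R^{T+1}$ are i.i.d. $N(0,\Gamma)$, where $\Gamma$ is $\mathcal F$-measurable and positive definite. The scales $\sigma_i>0$ are i.i.d. and independent of $(\mathcal F,g_1,g_2,\dots)$.*

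An example is $R_{i,t}=\sigma_i(\alpha_i+b_i'f_t+\varepsilon_{i,t})$ with centered Gaussian $(\alpha_i,b_i)$ and any factor process $f_t$ of any dimension. The Gaussian residuals may be serially correlated and may share a stochastic volatility. Changing the sign of an asset leaves $Y_n$ unchanged, so the assumption need only hold up to signs. A uniform sample of $n$ such assets has the same law as the first $n$. Probabilities refer to both the assets and the time series.

Write $\Gamma=\begin{pmatrix}K&k\\k'&k_*\end{pmatrix}$ with $K$ of size $T\times T$, and set

$$Y_*=k'K^{-1}\mathbf 1,\qquad s^2=(k_*-k'K^{-1}k)\,\mathbf 1'K^{-1}\mathbf 1 .$$

For a law $H$ on $(0,\infty)$ and $c>1$, define the implicit ridge penalty $\kappa$ and the number $\delta\in(0,1)$ by

$$c\int\frac{x}{x+\kappa}\,dH(x)=1,\qquad \delta=c\int\frac{x^2}{(x+\kappa)^2}\,dH(x). \tag{5}$$

**Theorem 1 (One More Asset)** *Let Assumption 1 hold, and let $n\ge T\ge1$.*

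- *(i) Conditional on $\mathcal F$, the return $Y_n$ is distributed as $Y_*+s\,\xi_n$. Here $\xi_n$ is symmetric and independent of $\mathcal F$, and its law depends only on $n$, $T$, and the law $H$ of $\sigma_i^2$.*

- *(ii) If $\log\sigma_i$ is IHR, then*
$$\Pr(|\xi_{n+1}|>x)\le\Pr(|\xi_n|>x)\quad\text{for all }x>0, \tag{6}$$
*with strict inequality for some $x$. Hence $E[U(Y_{n+1})]\ge E[U(Y_n)]$ for every concave $U$ for which both expectations exist. If $E[Y_n^2]<\infty$, then $Y_{n+1}$ has the same mean as $Y_n$ and a strictly smaller variance.*

- *(iii) For any fixed $H$, as $T\to\infty$ and $n/T\to c>1$, $\sqrt T\xi_n$ converges in law to $N(0,\delta/(1-\delta))$. This variance is nonincreasing on $c>1$ if and only if $\log\sigma_i^2+L$ is IHR, where $L$ is an independent standard logistic variable.*

- *(iv) If $\log\sigma_i$ is not IHR, then (6) fails for the scales $\sigma_i^p$ for some $p>0$, $T$, and $n\ge T$. If moreover $\sigma_i$ is bounded away from zero and infinity, then $E[\xi_n^2]<E[\xi_{n+1}^2]<\infty$ for some such $p$, $T$, and $n$.*

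By (i), whenever second moments are finite,

$$\frac{E[Y_n]^2}{\operatorname{Var}[Y_n]}=\frac{E[Y_*]^2}{\operatorname{Var}[Y_*]+E[s^2]\,E[\xi_n^2]} . \tag{7}$$

By Lemma 1, they are finite if $n\ge T+2$ and $Y_*$, $s$, $\sigma_i$, and $1/\sigma_i$ are square integrable. The proof also allows $\mathbf 1$ to be replaced by any $\mathcal F$-measurable target series. Under IHR, the expected convex loss from hedging a common risk is therefore nonincreasing in $n\ge T$ as well.

We now turn to deterministic means and covariances.

**Assumption 2** *There are $N$ assets with returns $R_t=\mu+\Sigma^{1/2}\varepsilon_t$, where the $\varepsilon_{i,t}$ are i.i.d. with mean zero, variance one, and a finite moment of order above four. The matrix $\Sigma$ is positive definite and $\mu\neq0$. As $T\to\infty$, the quantities $\|\mu\|$, $\|\Sigma\|$, $N/\operatorname{tr}\Sigma$, and $N/T$ stay bounded. Each asset enters the sub-universe $S$ independently with probability $q$, and $c=qN/T>1$.*

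Put $P=\Sigma_S(\Sigma_S+\kappa I)^{-1}$ and $G=I-P$. With expectations taken over $S$, let $\kappa$ solve $E[\operatorname{tr}P]=T$, and define

$$\delta=\frac{E[\operatorname{tr}P^2]}T,\qquad \mathcal E=\frac{E[\mu_S'G\mu_S]}\kappa,\qquad \mathcal V=\frac{E[\mu_S'GP\mu_S]}\kappa .$$

Let $\mathcal E_\iota$ and $\mathcal V_\iota$ be the same quantities with $\iota$ in place of $\mu$. The performance curves are

$$\mathcal S^2(c)=\frac{\mathcal E^2(1-\delta)}{\mathcal V+\delta},\qquad \mathcal M(c)=\frac{\mathcal V_\iota}{\mathcal E_\iota^2(1-\delta)} . \tag{8}$$

These are the known equivalents, as $T\to\infty$ and then $z\downarrow0$, of the squared Markowitz Sharpe ratio and the MVP variance (Appendix A.2). Means and variances are averaged over $S$, and the MVP invests one dollar on average over $S$.

For diagonal $\Sigma$, and in the limit under HJKM's assumption (their equation (12)), $\kappa$ and $\delta$ are given by (5) with $H$ the spectral law. Moreover,

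$$\mathcal E=c\int\frac{d\nu(x)}{x+\kappa},\qquad \mathcal V=c\int\frac{x\,d\nu(x)}{(x+\kappa)^2} \tag{9}$$

for a finite measure $\nu\ll H$ that does not depend on $c$.

**Theorem 2 (Arbitrary Correlations)**

- *(i) Let $\bar x=\operatorname{tr}\Sigma/N$ and $x_*=\max_i\Sigma_{ii}$. For every $\mu\ne0$ and every positive definite $\Sigma$, the curves (8) satisfy $d\mathcal S^2/dc>0$ and $d\mathcal M/dc<0$ whenever*
$$7\,\|\Sigma\|\,x_*/\bar x^2\le c\le N/T. \tag{10}$$

- *(ii) Suppose that (5) and (9) hold, with $H$ carried by $(0,x_{\max}]$ and $\nu\ne0$. Then $d\mathcal S^2/dc>0$ whenever $\kappa\ge\frac97x_{\max}$, and in particular whenever $c\ge\frac{16}7x_{\max}/\int x\,dH$. The constant $9/7$ cannot be lowered. If $\mathcal E_\iota$ and $\mathcal V_\iota$ also have the form (9), then $d\mathcal M/dc<0$ on the same range.*

### 3.1 Economic Interpretation

For $n\ge T$ we have $Y_n=\mathbf 1'(RR')^{-1}R\,R_{T+1}$. This is a fitted value from the cross-sectional regression of next period's returns on the $T$ past returns. That regression has $T$ parameters and $n$ observations, so an added asset is an added data point.

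Under Assumption 1, the factor structure determines the target $Y_*$ and the noise level $s$. It plays no part in $\xi_n$. Whether complexity helps therefore depends only on the distribution of scales.

With unequal scales the regression is heteroskedastic, and the most volatile assets dominate it. Suppose there are two widely separated volatility classes. When the sample contains about $T$ members of the upper class, the regression is close to a second interpolation threshold. The hazard condition rules this out.

Theorem 1 does not cover the MVP, and the hazard condition is not enough for that portfolio. Appendix A.3 gives log-uniform scales for which $\mathcal M$ increases at $c=2$.

## 4 Conclusion

In a centered, conditionally Gaussian cross-section with IHR log scales, each asset beyond the $T$-th improves the ridgeless Markowitz portfolio, for any sample length and any factor structure. In markets with bounded covariance and arbitrary correlations, the averaged asymptotic curves improve beyond an explicit complexity. The two sets of assumptions are not nested. We have no finite-sample result for non-Gaussian cross-sections, and we do not claim that the threshold (10) is sharp.

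# Internet Appendix

## A Additional Results

### A.1 The benchmark market

We use the notation and lemmas of Appendix B. Here $\Gamma=I+\tau^2\mathbf 1_{T+1}\mathbf 1_{T+1}'$. Let $\bar g\sim N(0,(\tau^2+1/T)I_n)$ collect the training means of the $g_i$. Given the scales and the training returns, $(g_{i,T+1})_i$ is $N(\vartheta\bar g,s_0^2I)$, where

$$\vartheta=\frac{T\tau^2}{1+T\tau^2},\qquad s_0^2=1+\frac{\tau^2}{1+T\tau^2},\qquad \frac{\vartheta^2(\tau^2+1/T)}{s_0^2}=\Theta .$$

For $n<T$ the scales cancel, and $SR_n^2=(\vartheta/s_0)^2\|\bar g\|^2/J(A,\bar g/\|\bar g\|)$. Here $A$ is a standard $n\times n$ Wishart matrix with $T-1$ degrees of freedom, independent of $\bar g$. Apply Lemma 1 with equal weights, $n-1$ regressors, and $T-1$ rows. It shows that, given $\bar g$, $J$ is distributed as $1+\chi^2_{n-1}/\chi^2_{T-n+1}$ with independent chi-squares. Hence $E[1/J]=(T-n+1)/T$, which gives (3).

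For $n\ge T$, equation (13) shows that $SR_n^2$ is distributed as $\Theta/v$. Lemma 1(b) gives (4), and also (3) at $n=T$, where $v=v_0$. For $T\ge3$, Lemma 1 gives $E[1/v]=(T-2)E\|\beta_n\|^{-2}<\infty$. Under IHR this is strictly increasing in $n$ by Lemma 4. □

### A.2 The origin of the curves (8)

We recall the equivalents of Didisheim et al. (2024), restated in HJKM's Appendix B. Fix $z>0$ and $S$. Let $\kappa_S$ solve $z/\kappa+T^{-1}\operatorname{tr}P=1$, evaluate $P$ and $G$ at $\kappa_S$, and put $\delta_S=T^{-1}\operatorname{tr}P^2$. Then $w=(z/\kappa_S)\hat w^{\rm eff}(z)$ satisfies

$$w'\mu_S\approx\frac{\mu_S'G\mu_S}{\kappa_S},\qquad w'\Sigma_Sw\approx\frac{\mu_S'GP\mu_S/\kappa_S+\delta_S}{1-\delta_S},$$

where $\approx$ means that the difference tends to zero in probability. For the MVP, replace both $\hat\mu$ and $\mu$ by $\iota/\sqrt N$ and drop the summand $\delta_S$ in the numerator. Convergence of spectral measures is not needed, because one can pass to subsequences.

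By interlacing, $\operatorname{tr}P$ and $\operatorname{tr}P^2$ change by at most one when an asset is added. By the Efron–Stein inequality they lie within $O_P(\sqrt N)$ of their means. The elasticity of $z/\kappa+T^{-1}\operatorname{tr}P$ in $\kappa$ is at most $-\kappa/(\kappa+\|\Sigma\|)$, and $\kappa_S\ge z$. Thus $\kappa_S$ and $\delta_S$ are asymptotically nonrandom.

The two quadratic forms are bounded and Lipschitz in $\kappa\ge z$. Averaging the equivalents over $S$ and letting $z\downarrow0$ therefore gives (8). Theorem 2 is an exact statement about (8), and its proof does not use this subsection.

### A.3 The MVP can deteriorate

For diagonal $\Sigma$, the measure in (9) associated with $\iota$ is $TH$, and $\mathcal M=\kappa/(T(c-1)^2)$. Differentiating (5) gives $d\log c/d\log\kappa=1-\delta$, so

$$\frac{d\log\mathcal M}{d\log\kappa}=1-\frac{2c(1-\delta)}{c-1}.$$

Let the log variances be uniform on $[-\ell,\ell]$. At $\kappa=1$ we have $c=2$ and $1-\delta=2\int x(1+x)^{-2}dH\le1/\ell$. The derivative is at least $1-4/\ell$, which is positive for $\ell>4$.

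## B Proofs

We write $X\preceq X'$ if $\Pr(X>x)\le\Pr(X'>x)$ for all $x$, and $X\prec X'$ if in addition the laws differ. We use the following published result, with time rescaled.

**Theorem 3 (Bourgade and Yau, 2017, Theorem 2.3)** *Let $\mathsf B_t$ be a symmetric matrix whose entries $\mathsf B_{kl}$, $k<l$, and $\mathsf B_{kk}/\sqrt2$ are independent standard Brownian motions. Let $a_1<\dots<a_n$. The eigenvalues $\lambda_1(t)<\dots<\lambda_n(t)$ of $\operatorname{diag}(a)+\mathsf B_t$ almost surely never collide. Conditional on their path, the eigenvectors can be realized as the solution of*

$$dV_k=\sum_{l\ne k}\frac{d\tilde{\mathsf B}_{kl}}{\lambda_k-\lambda_l}V_l-\frac12\sum_{l\ne k}\frac{dt}{(\lambda_k-\lambda_l)^2}V_k,\qquad V(0)=I,$$

*where $\tilde{\mathsf B}_{kl}=\tilde{\mathsf B}_{lk}$, $k<l$, are independent standard Brownian motions.*

### B.1 The finite-sample comparison

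Let $Z\in\mathbb R^{n\times T}$ and $e\in\mathbb R^n$ have i.i.d. standard normal entries, with $n\ge T$. For positive weights $\omega$ and $\Omega=\operatorname{diag}(\omega)$, define

$$Q=(Z'\Omega Z)^{-1},\qquad B=QZ'\Omega,\qquad \beta(\omega)=Be,\qquad v=(BB')_{11}.$$

We write $\beta_n$ when the weights are i.i.d. with law $H$ and independent of $(Z,e)$. We let $\xi_n$ be its first coordinate. For a positive definite matrix $A$ and a unit vector $x$, put $J(A,x)=x'A^{-2}x/(x'A^{-1}x)^2$.

**Lemma 1 (Elementary properties)**

*(a) The vector $\beta(\omega)$ is distributed as $\sqrt v$ times an independent $N(0,I_T)$ vector.*

*(b) We have $v_0\le v\le v_0\max\omega/\min\omega$, where $v_0=((Z'Z)^{-1})_{11}$ and $1/v_0\sim\chi^2_{n-T+1}$.*

*(c) If $n\ge T+1$ and $A=[Z,e]'\Omega[Z,e]$, then $1+\|\beta(\omega)\|^2=J(A,x)$, with $x$ the last coordinate vector.*

**Proof.** Replacing $Z$ by $ZO$, with $O$ orthogonal, replaces $B$ by $O'B$. Hence $E\exp(ix'\beta)=E\exp(-x'BB'x/2)=E\exp(-\|x\|^2v/2)$, which is (a).

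Since $BZ=I$, the Gauss–Markov inequality gives $BB'\ge(Z'Z)^{-1}$. Also $BB'\le(\max\omega)Q\le(\max\omega/\min\omega)(Z'Z)^{-1}$. The number $1/v_0$ is the squared distance from the first column of $Z$ to the span of the others. This proves (b).

For (c), the last column of $A^{-1}$ equals its last entry times $(-\beta',1)'$. □

**Lemma 2 (Ordered eigenvector overlaps)** *Let $a,\varphi\in\mathbb R^n$ be nondecreasing and let $\lambda\in\mathbb R^n$. Let $V$ have density proportional to $\exp(\frac12\sum_{i,k}a_i\lambda_kV_{ik}^2)$ with respect to Haar measure on $O(n)$. Put $y_k(\lambda)=E\sum_i\varphi_iV_{ik}^2$. Then $\lambda_k\le\lambda_l$ implies $y_k(\lambda)\le y_l(\lambda)$.*

**Proof.** The $y_k$ are continuous in $(a,\lambda)$, and permuting $\lambda$ permutes them. So it suffices to treat strictly increasing $a$ and almost every strictly increasing $\lambda$.

Run the process of Theorem 3. Put $\Phi=\operatorname{diag}(\varphi)$, and let $f_k(t)$ be the expectation of $V_k(t)'\Phi V_k(t)$ given the eigenvalue path on $[0,1]$. Itô's formula gives

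$$\dot f_k=\sum_{l\ne k}r_{kl}(f_l-f_k),\qquad r_{kl}=(\lambda_k(t)-\lambda_l(t))^{-2},\qquad f_k(0)=\varphi_k .$$

The differences $D_k=f_{k+1}-f_k$ therefore solve a linear system $\dot D=C(t)D$ with continuous coefficients. Its off-diagonal entries are

$$C_{kj}=\sum_{l>j}(r_{k+1,l}-r_{kl})\quad(j>k),\qquad C_{kj}=\sum_{l\le j}(r_{kl}-r_{k+1,l})\quad(j<k).$$

Every summand is nonnegative because the eigenvalues are ordered. Choose $m$ such that $C(t)+mI$ is entrywise nonnegative on $[0,1]$. Picard iteration for $e^{mt}D(t)$ shows that $D(0)\ge0$ implies $D(1)\ge0$. By the tower property, $E[V_k(1)'\Phi V_k(1)\mid\lambda(1)]$ is nondecreasing in $k$.

Finally, $M=\operatorname{diag}(a)+\mathsf B_1$ has density proportional to $\exp(-\frac14\operatorname{tr}(M-\operatorname{diag}(a))^2)$. Given its eigenvalues $\lambda$, its eigenvectors therefore have the law in the statement, up to signs. Thus the last conditional expectation is $y_k(\lambda(1))$. The vector $\lambda(1)$ has a positive density on increasing vectors, which completes the proof. □

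**Lemma 3 (Dispersion increases noise)** *Let $n\ge T+1$, and let $u,\varphi\in\mathbb R^n$ be nondecreasing. Then $\|\beta(e^u)\|\preceq\|\beta(e^{u+\varphi})\|$, where exponentials act coordinatewise. The order is strict if $\varphi$ is not constant.*

**Proof.** *Step 1 (reduction to eigenvalues).* For $t\in[0,1]$ let $\omega=e^{u+t\varphi}$, $X=\Omega^{1/2}[Z,e]$, and $A=X'X$. Let $\lambda_1,\dots,\lambda_{T+1}$ be the ordered eigenvalues of $A$, and let $V_k$ be the corresponding left singular vectors of $X$.

Take a bounded nondecreasing $C^1$ function $\psi$ on $[1,\infty)$ with $j\psi'(j)$ bounded. Such functions determine the stochastic order. The law of $A$ is invariant under orthogonal conjugation, so Lemma 1(c) gives

$$E\psi(1+\|\beta(\omega)\|^2)=EF(\lambda),\qquad F(\lambda)=E_x\psi(J),\qquad J=\frac{\sum_kx_k^2\lambda_k^{-2}}{(\sum_kx_k^2\lambda_k^{-1})^2},$$

where $x$ is uniform on the unit sphere. Direct differentiation yields

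$$\frac{\partial F}{\partial\log\lambda_k}=\sum_l\pi_{kl}\Big(\frac1{\lambda_l}-\frac1{\lambda_k}\Big),\qquad \pi_{kl}=E_x\frac{2\psi'(J)\,x_k^2x_l^2}{\lambda_k\lambda_l(\sum_jx_j^2/\lambda_j)^3}=\pi_{lk}\ge0. \tag{11}$$

These derivatives are bounded, because $|\partial J/\partial\log\lambda_k|\le2J$.

*Step 2 (the sign of the derivative).* We have $\dot A=X'\Phi X$, so each $\log\lambda_k$ is Lipschitz in $t$ with constant $\max_i|\varphi_i|$. At each fixed $t$ the eigenvalues are almost surely simple, and then $d\log\lambda_k/dt=V_k'\Phi V_k$. Dominated convergence lets us differentiate under the expectation.

The density of $X$ is proportional to $\exp(-\frac12\sum_k\lambda_kV_k'\Omega^{-1}V_k)$, and Lebesgue measure is invariant under left rotations. Given $\lambda$, the $V_k$ are thus distributed, up to signs, as columns of the matrix in Lemma 2. In that lemma we take $a_i=-1/\omega_i$, which is nondecreasing, and pad $\lambda$ with zeros. By (11) and Lemma 2,

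$$\frac{d}{dt}EF(\lambda)=E\sum_{k<l}\pi_{kl}\Big(\frac1{\lambda_l}-\frac1{\lambda_k}\Big)\big(y_k(\lambda)-y_l(\lambda)\big)\ge0. \tag{12}$$

*Step 3 (strictness).* Let $\varphi$ be nonconstant and $t>0$. Then $a$ increases strictly wherever $\varphi$ does. Under Haar measure,

$$\zeta:=\operatorname{Cov}\big(V_k'\Phi V_k,\,V_k'\operatorname{diag}(a)V_k\big)=\frac{2\sum_i(\varphi_i-\bar\varphi)(a_i-\bar a)}{n(n+2)}>0 .$$

The covariance of $V_k'\Phi V_k$ with $V_l'\operatorname{diag}(a)V_l$, $l\ne k$, is $-\zeta/(n-1)$, because these forms sum to a constant over all $n$ columns. Expanding at $\lambda=0$ gives

$$y_k-y_l=\frac{n\zeta}{2(n-1)}(\lambda_k-\lambda_l)+O(\|\lambda\|^2).$$

So $y_k-y_l$ is a nonzero real-analytic function of $(\lambda_1,\dots,\lambda_{T+1})$, and it vanishes only on a null set. The eigenvalues have a density. With $\psi(j)=1-1/j$ all $\pi_{kl}$ are positive, and (12) is strict. □

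**Lemma 4 (Adding an asset)** *If $\log\omega_i$ is IHR and $n\ge T$, then $\|\beta_{n+1}\|\prec\|\beta_n\|$.*

**Proof.** The function $\Lambda(t)=-\log\Pr(\log\omega_i>t)$ is convex and nondecreasing, with values in $[0,\infty]$. Hence $\chi(x)=\sup\{t:\Lambda(t)<x\}$ is finite, concave, and nondecreasing on $(0,\infty)$. It maps a standard exponential variable to a copy of $\log\omega_i$.

By lack of memory, $n+1$ independent standard exponentials can be written, up to order, as $(m,m+E_1,\dots,m+E_n)$. Here $m$ is their minimum, and $E_1\le\dots\le E_n$ is an ordered standard exponential sample independent of $m$. Condition on $m$ and the $E_i$, and compare three vectors of log weights:

$$\big(\chi(m),\chi(m+E_1),\dots,\chi(m+E_n)\big),\qquad \big(\chi(m+E_i)\big)_{i\le n},\qquad \big(\chi(E_i)\big)_{i\le n}.$$

Apply Lemma 3 to the first vector with $\varphi=(-t,0,\dots,0)$. The law of $\|\beta\|$ is strictly increasing in $t\ge0$. As $t\to\infty$, $\beta$ converges almost surely to the estimator built from the other $n$ rows. So the second vector gives a strictly larger law than the first.

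By concavity, $\varphi_i=\chi(E_i)-\chi(m+E_i)$ is nondecreasing in $i$. If $n>T$, Lemma 3 shows that the third vector gives a law at least as large as the second. If $n=T$ the two laws coincide, because then $\beta=Z^{-1}e$.

Averaging over $m$ and the $E_i$, the first vector gives $\beta_{n+1}$ and the third gives $\beta_n$. □

### B.2 The proportional limit

For bounded weights, the next limit is the ridgeless variance formula of Hastie et al. (2022). We prove it because we need it for every $H$.

**Lemma 5 (Limiting noise)** *If $T\to\infty$ and $n/T\to c>1$, then $\operatorname{tr}BB'$ and $\|\beta_n\|^2$ converge in probability to $\delta/(1-\delta)$.*

**Proof.** Let $z_i'$ be the rows of $Z$, and let $Q_i$ be $Q$ computed without row $i$. All bounds below hold uniformly in $i$ with probability tending to one.

Choose $\epsilon>0$ with $cH([\epsilon,\infty))>1$. The least singular value of an $m\times T$ standard Gaussian matrix is at least $\sqrt m-\sqrt T-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). Applying this to the rows with weight at least $\epsilon$ gives $\|Q\|\le\|Q_i\|=O(1/T)$.

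Put $t_1=\operatorname{tr}Q$ and $t_2=T\operatorname{tr}Q^2$, so that $t_1^2\le t_2=O(1)$. By interlacing, replacing $Q$ by $Q_i$ changes each by $O(1/T)$. A Gaussian quadratic form in $\mathbb R^T$ whose matrix has norm $O(1/T)$ deviates from its trace by a fixed amount with exponentially small probability (Rudelson and Vershynin, 2013). Therefore

$$q_i:=z_i'Q_iz_i=t_1+o(1),\qquad Tz_i'Q_i^2z_i=t_2+o(1).$$

The leverages $h_i=\omega_iq_i/(1+\omega_iq_i)$ sum to $T$. The law of large numbers and strict monotonicity in (5) give $t_1\to1/\kappa$. It follows that $T^{-1}\sum h_i^2\to\delta$.

The $i$-th column of $B$ is $B_i=\omega_iQ_iz_i/(1+\omega_iq_i)$. Since $Q=QZ'\Omega ZQ$,

$$\|B_i\|^2=(1+o(1))\frac{t_2h_i^2}{Tt_1^2},\qquad t_1=\sum_i\frac{\|B_i\|^2}{\omega_i}=(1+o(1))\frac{t_2}{Tt_1}\sum_ih_i(1-h_i).$$

The second relation gives $t_2/t_1^2\to1/(1-\delta)$. The first then gives $\operatorname{tr}BB'\to\delta/(1-\delta)$.

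For any $x$, we have $\sum_{\omega_i\le x}B_iB_i'\le xQ$. The remaining terms have total trace $O(\#\{i:\omega_i>x\}/T)$. Letting $T$ and then $x$ tend to infinity gives $\|BB'\|\to0$. Given $B$, the variance of $\|Be\|^2$ is at most $2\|BB'\|\operatorname{tr}BB'$, which tends to zero. □

**Proof of Theorem 1.** (i) Conditional on $\mathcal F$, write

$$R=K^{1/2}Z'\Omega^{1/2},\qquad R_{T+1}=\Omega^{1/2}(ZK^{-1/2}k+s_0e),$$

with $\omega_i=\sigma_i^2$ and $s_0^2=k_*-k'K^{-1}k$. The triple $(Z,e,\omega)$ is independent of $\mathcal F$. Then $\hat w_n=\Omega^{1/2}ZQK^{-1/2}\mathbf 1$, and

$$Y_n=Y_*+s_0\,\mathbf 1'K^{-1/2}\beta_n. \tag{13}$$

By Lemma 1(a), the law of $\beta_n$ is rotation invariant. This proves (i).

(ii) The variable $|\xi_n|$ is distributed as $\|\beta_n\|\,|x_1|$, with $x$ independent and uniform on the unit sphere of $\mathbb R^T$. Lemma 4 therefore gives $|\xi_{n+1}|\prec|\xi_n|$. By symmetry,

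$$E[U(Y_n)]=\tfrac12E\big[U(Y_*+s|\xi_n|)+U(Y_*-s|\xi_n|)\big].$$

For concave $U$ the bracket is nonincreasing in $|\xi_n|$, which proves the utility comparison. The same symmetry gives $E[Y_n^2]=E[Y_*^2]+E[s^2]E[\xi_n^2]$ and, when this is finite, $E[Y_n]=E[Y_*]$. Since $s>0$, the variance falls strictly.

(iii) We have $\sqrt Tx_1\Rightarrow N(0,1)$, so Lemma 5 gives the limit law. Put $t=\log\kappa$. By (5),

$$\frac1c=\int\frac{x}{x+e^t}\,dH(x)=\Pr(\log\sigma_i^2+L>t),\qquad 1-\delta=-\frac{d}{dt}\log\Pr(\log\sigma_i^2+L>t).$$

The map $t\mapsto c$ is an increasing bijection from $\mathbb R$ to $(1,\infty)$. Hence $\delta$ is nonincreasing in $c$ exactly when this survival function is log-concave.

(iv) Suppose that $\log\sigma_i+L/(2p)$ is IHR for every $p>0$. As $p\to\infty$, the log-concavity inequality passes to the survival function of $\log\sigma_i$ at continuity points, and to all points by right-continuity. Then $\log\sigma_i$ is IHR.

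So if $\log\sigma_i$ is not IHR, part (iii) gives $p>0$ and $1<c_1<c_2$ with $\delta(c_1)<\delta(c_2)$ for the scales $\sigma_i^p$. By the limit law, for large $T$ inequality (6) cannot hold at every step from $\lfloor c_1T\rfloor$ to $\lfloor c_2T\rfloor$.

If the scales are bounded away from zero and infinity, then $\operatorname{tr}BB'$ is at most a constant times $\operatorname{tr}(Z'Z)^{-1}$. The latter is a sum of $T$ variables distributed as $1/\chi^2_{n-T+1}$, so it is bounded in $L^2$. Thus $T\,E[\xi_n^2]=E[\operatorname{tr}BB']\to\delta/(1-\delta)$, and the second moment rises at some step. □

### B.3 The slope of the performance curves

Let a prime denote the derivative along the curve with respect to an increasing parametrization. In this subsection transposes are written $^\top$. With $\pi=\mathcal V/(\mathcal V+\delta)$, equation (8) gives $(\log\mathcal S^2)'=\pi I_1+(1-\pi)I_2$, where

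$$I_1=2\frac{\mathcal E'}{\mathcal E}-\frac{\mathcal V'}{\mathcal V}-\frac{\delta'}{1-\delta},\qquad I_2=2\frac{\mathcal E'}{\mathcal E}-\frac{\delta'}{\delta(1-\delta)} . \tag{14}$$

Also, $(\log\mathcal M)'$ equals $-I_1$ computed with $\mu=\iota$. It suffices to show that $I_1$ and $I_2$ are positive.

**Proof of Theorem 2(i).** We parametrize by $\log q$. Put $u=G\mu_S$ and, for $i\in S$,

$$h_i=P_{ii},\quad d_i=\frac1{1-h_i},\quad \Delta_i=d_i-1=h_id_i,\quad a_i=(GP)_{ii},\quad f_i=(GP^2)_{ii}.$$

Let $W=E\sum a_i=T(1-\delta)$, $r=E[\sum a_i\Delta_i]/W$, and $\Delta=\operatorname{diag}(\Delta_i)$. All sums run over $i\in S$.

*Step 1 (exact derivatives).* For any set function $F$, the Margulis–Russo formula reads $q\partial_qE[F(S)]=E\sum_i[F(S)-F(S\setminus i)]$. Deleting asset $i$ replaces $G$ by $G-d_iG_{\cdot i}G_{i\cdot}$. This lowers $\mu_S^\top G\mu_S$ by $d_iu_i^2$, and it lowers $\operatorname{tr}P$ by $1-d_i(G^2)_{ii}=d_ia_i$. Writing $\partial=\kappa\partial_\kappa$, we obtain

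$$q\partial_q\mathcal E=\frac{E\sum d_iu_i^2}\kappa,\quad \partial\mathcal E=-\frac{E\|u\|^2}\kappa,\quad q\partial_qE[\operatorname{tr}P]=E\sum d_ia_i,\quad \partial E[\operatorname{tr}P]=-W .$$

The constraint $E[\operatorname{tr}P]=T$ thus gives $(\log\kappa)'=1+r$.

Next, $\mathcal V=(1+\partial)\mathcal E$ and $W=-\partial E[\operatorname{tr}P]$ hold identically in $(q,\kappa)$. We also have $\partial u=Pu$, $\partial d_i=-a_id_i^2$, and $\partial a_i=2f_i-a_i$. Applying $q\partial_q+(1+r)\partial$, and using $E\sum a_i(\Delta_i-r)=0$ in the last line, gives

$$\begin{aligned}\kappa\mathcal E'&=E\big[u^\top(\Delta-rI)u\big],\\ \kappa\mathcal V'&=E\Big[2u^\top P(\Delta-rI)u-\sum a_id_i^2u_i^2\Big],\\ W'&=E\sum\big[a_i^2d_i^2-2f_i(\Delta_i-r)\big].\end{aligned} \tag{15}$$

*Step 2 (bounds).* Put $b=\|\Sigma\|/(\|\Sigma\|+\kappa)$, so that $0\le P\le bI$. Then

$$\delta\le b,\qquad 0\le f_i\le ba_i,\qquad (1-b)h_i\le a_i\le h_i\le x_*/\kappa .$$

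In particular $a_id_i^2\ge(1-b)\Delta_id_i\ge(1-b)\Delta_i$. Since $\|u\|^2\le\mu_S^\top G\mu_S$, the first and third lines of (15) give

$$\frac{\mathcal E'}{\mathcal E}\ge-r,\qquad -\frac{\delta'}{1-\delta}=\frac{W'}W\ge(1-3b)r .$$

For the second line, completing the square gives

$$2\Delta_i(Pu)_iu_i-a_id_i^2u_i^2\le\frac{h_i(Pu)_i^2}{1-b}.$$

Moreover $\|Pu\|^2\le b\,\mu_S^\top GP\mu_S$ and $u^\top Pu\ge(1-b)\mu_S^\top GP\mu_S$. Hence

$$\frac{\mathcal V'}{\mathcal V}\le\frac{x_*b}{\kappa(1-b)}-2(1-b)r .$$

Finally, $\Delta_i\ge a_i$ and the Cauchy–Schwarz inequality give $r\ge W/(qN)\ge(1-b)/c$.

*Step 3 (conclusion).* We have $T=E[\operatorname{tr}P]\ge qN\bar x/(\|\Sigma\|+\kappa)$, so $\|\Sigma\|+\kappa\ge c\bar x$. Therefore $b\le\|\Sigma\|/(c\bar x)$ and $\kappa\ge(1-b)c\bar x$. Since $x_*\ge\bar x$, condition (10) implies $b\le1/7$. Substituting in (14),

$$I_2\ge r\Big(\frac{1-3b}b-2\Big)>0,\qquad I_1\ge(1-5b)r-\frac{x_*\|\Sigma\|}{(1-b)^2c^2\bar x^2}\ge\frac1c\Big(\frac{12}{49}-\frac7{36}\Big)>0 .\qquad\square$$

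**Proof of Theorem 2(ii).** We parametrize by $\log\kappa$. Put $h=x/(x+\kappa)$ and $b=x_{\max}/(x_{\max}+\kappa)$, so that $0<h\le b$ and $h'=-h(1-h)$.

Under the probability measure $c\,h\,dH$, the variable $h$ has mean $\delta$. Call its variance $s_1^2$. Under the probability measure proportional to $d\nu/(x+\kappa)$, let $h$ have mean $\eta>0$ and variance $s_2^2$. Differentiating (5) and (9) gives

$$\frac{c'}c=1-\delta,\qquad \delta'=2s_1^2-\delta(1-\delta),\qquad \frac{\mathcal E'}{\mathcal E}=\eta-\delta,\qquad \frac{\mathcal V'}{\mathcal V}=2\eta-\delta-1+\frac{2s_2^2}\eta .$$

By (14),

$$I_1=1-\frac{2s_1^2}{1-\delta}-\frac{2s_2^2}\eta,\qquad I_2=1+2(\eta-\delta)-\frac{2s_1^2}{\delta(1-\delta)} .$$

Since $s_1^2\le\delta(b-\delta)$ and $s_2^2\le\eta(b-\eta)$, both are at least

$$2\eta+1-\frac{2(b-\delta^2)}{1-\delta}=2\eta+\frac{2}{1-\delta}\Big[\Big(\delta-\frac14\Big)^2+\frac7{16}-b\Big].$$

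This is positive when $b\le7/16$, that is, when $\kappa\ge\frac97x_{\max}$. Equation (5) gives $\kappa\ge c\int x\,dH-x_{\max}$, which yields the stated range of $c$.

For sharpness, fix $0<\kappa<\frac97x_{\max}$, so that $b>7/16$. Choose a two-point $H$ for which $h$ takes the values $\epsilon$ and $b$, with masses such that $\delta=1/4$. Put $\nu$ on the lower point. Then $\eta=\epsilon$ and $s_1^2=(\frac14-\epsilon)(b-\frac14)$, so $I_2\to\frac83(\frac7{16}-b)<0$ as $\epsilon\downarrow0$. Fix $\epsilon$ with $I_2<0$ and let the mass of $\nu$ tend to zero. This leaves $I_1$ and $I_2$ unchanged and sends $\pi$ to zero, so $d\mathcal S^2/dc<0$ for a small enough mass. □
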